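# The Price of Two-Part Codes in Mapping Network States using Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of a network fails, often only a random sample of the failures is reported. Adhikari, Rangudu, Prakash and Vullikanti recover the rest by approximately minimizing a two-part description length. We ask how accurate this approach can become if the code is redesigned and minimized exactly. We allow every code whose model names a failure set, and whose cost depends on the probes only through their number and, monotonically, through the probes outside that set. Accuracy is the expected geometric mean of precision and recall on the unreported failures. For every sampling rate and every $\phi\in(0,1)$, we construct instances on which accuracy $\phi$ is attainable, but no such code exceeds $\phi^2+\delta$, with $\delta>0$ arbitrarily small. This is tight, since a standard randomization always attains $\phi^2$. For Hamming error, the worst-case ratio between the best code and the best estimator is exactly 2. The bounds are unconditional. The hard instances are not geographic, and their outages have nearly logarithmic size.

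## 1 Introduction

Operators of roads, power grids and communication networks rarely see a whole outage. They receive reports from some failed nodes, and must infer the others from correlations between failures. Adhikari et al. [1] formulate this task, GraphStateInf, through the Minimum Description Length (MDL) principle: name a failure set, describe the reports as a sample of it, and minimize the total length. Their algorithm GraphMap comes within $\log n$ bits of the minimum, where $n$ is the number of possible seeds.

Their guarantee concerns description length, whereas their experiments measure precision and recall. They also report that a first, natural code had very low recall, and they replace it with another. This raises the question of how much further redesign can achieve.

Work on denoising suggests two different answers. Good compressors behave like samples from the posterior, and can have twice the optimal error [5, 19, 17]. Under Gaussian noise, however, a suitable penalty reproduces the optimal estimator exactly [7]. We show that for probes, in the worst case, no penalty improves on posterior sampling.

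We make the following contributions. All scores refer to the unreported failures, and all results hold for every sampling rate in $(0,1)$.

1. We prove a lower bound for all *two-part rules* (Definition 2.1), a class that contains the objective of [1] and GraphMap. We give instances on which precision $\pi$ and recall $\theta$ are attainable, while every two-part rule has recall at most $\pi\theta$ or negligible precision, up to arbitrarily small errors (Theorem 3.1). The rule may be tailored to the instance and may use unlimited computation.

2. With a standard upper bound, this determines the worst-case loss. The geometric mean of precision and recall is squared, and the Hamming error is doubled. For the F1-score we determine the answer within a factor of two (Theorem 3.2 and Corollary 3.1).

3. We show that the code of [1] can be far from this limit. Its exact minimizer can have precision and recall near 0 when both could be near 1 (Theorem 4.1).

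Our hard instances use the general failure model of [1], with outages of size $\Theta(\log|V|/\log\log|V|)$. For the F1-score this is nearly as large as possible (Lemma 4.1).

Section 2 sets up the problem, and Section 3 proves the main bounds. Section 4 treats GraphMap and large outages. Sections 5 and 6 discuss earlier work and open questions.

## 2 Problem Formulation

**2.1 Failure Model** We use the model of [1]. A seed $s\in V$ is drawn from a known distribution. Each node $v$ then fails independently with a known probability $F(v\mid s)$. We write $I$ for the failed set and $\mu(J)=\Pr(I=J)$. The edges of the network matter only through $F$. In our constructions the seeds are extra nodes that do not fail themselves; the remark after Theorem 3.1 covers the convention $F(s\mid s)=1$.

**2.2 Probes** Each failed node enters the probe set $Q$ independently with a known probability $\gamma\in(0,1)$. An estimator maps $Q$ to a set $\hat I\supseteq Q$. Put
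$$U=I\setminus Q,\qquad \hat U=\hat I\setminus Q,\qquad H=|U\cap\hat U|.$$
The precision is $H/|\hat U|$ and the recall is $H/|U|$. Their geometric mean, their harmonic mean, and the Hamming error are
$$\mathrm{GM}=\frac{H}{\sqrt{|U||\hat U|}},\qquad \mathrm{F1}=\frac{2H}{|U|+|\hat U|},\qquad \mathrm{Ham}=|U\triangle\hat U|.$$
The four ratios are taken to be 1 if both sets are empty, and 0 if exactly one is.

**2.3 MDL** With $q=|Q|$, the objective of [1] is to minimize, over $J\supseteq Q$,
$$-\log\mu(J)-2q\log\gamma-2(|J|-q)\log(1-\gamma)-\log\binom{|J|}{q}.\tag{2.1}$$
GraphMap minimizes the same expression over pairs $(s,J)$ with $J\supsetneq Q$, with the joint probability of $s$ and $J$ in place of $\mu(J)$. (We read "maximizes" in the last line of its pseudocode as "minimizes", as its analysis requires.)

**2.4 Model Space and Cost** We now allow the code to be redesigned.

**Definition 2.1.** A *two-part rule* is a finite ordered list of models. Each model $M$ names a set $J_M\subseteq V$. It has a cost $c_M(q,E)\in\mathbb R\cup\{\infty\}$ for each integer $q\ge0$ and each $E\subseteq V$, with $c_M(q,E)\le c_M(q,E')$ whenever $E\subseteq E'$. Given $Q$, the rule selects the first $M$ minimizing $c_M(|Q|,Q\setminus J_M)$, and returns $J_M\cup Q$.

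With ties broken in a fixed order, both (2.1) and GraphMap are of this form, with infinite cost when $E\ne\emptyset$. A model may carry any side information, such as a seed or a cascade, and $J_M$ need not be a possible failure set. Observation errors are allowed, provided that an additional error never shortens the description. We do not require the Kraft inequality.

The essential restriction is that the cost does not depend on *which* nodes of $J_M$ were probed. This is what describing $Q$ as a uniform sample of $J_M$ means. It excludes, for instance, selecting a seed by $\Pr(Q\mid s)$ and predicting failures afterwards.

The lower bound uses only one property of these rules. For fixed $q$, let $A_q(Q)$ be the output obtained from the costs $c_M(q,Q\setminus J_M)$, whatever the size of $Q$. Thus $\hat I=A_{|Q|}(Q)$.

**Lemma 2.1.** *If $Q\subseteq Q'\subseteq A_q(Q)$, then $A_q(Q')=A_q(Q)$.*

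*Proof.* Let $M$ be selected for $Q$. Then $Q'\setminus J_M=Q\setminus J_M$, so the cost of $M$ is unchanged. No other cost decreases. Hence $M$ is selected again, and $J_M\cup Q'=J_M\cup Q$. ∎

**2.5 The Formal Problem** For an instance and a measure $S\in\{\mathrm{GM},\mathrm{F1},\mathrm{Ham}\}$, let $S^*$ be the best expected value over all estimators. Let $S^{\rm MDL}$ be the best expected value over two-part rules. *How much worse than $S^*$ can $S^{\rm MDL}$ be?*

## 3 Constructions and Bounds

We hide the location of the outage behind secret keys. The pattern of the probes carries these keys, with almost no capacity to spare. A good estimator decodes the keys and then hedges, predicting more nodes than could have failed together. By Lemma 2.1, a two-part rule that hedges must repeat its answer on exponentially more probe sets. This leaves too little room to distinguish the keys.

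Fix integers $1\le j<b$, and put $\rho=j/b$ and $\kappa=\gamma\rho$. Fix integers $m\ge1/(\rho-\kappa)$ and $m'\ge0$. Let $d\to\infty$ through multiples of $b$, and put $\Delta=d^{2/3}$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over all rules.

**3.1 Keys** Let $\Pi$ be a partition of $[d]$ into *cells* of size $b$. Choose $j$ positions uniformly from each cell, independently, and keep each chosen position with probability $\gamma$. Let $P_\Pi$ be the law of the resulting set $X$. Let $P_0$ be the law that includes each position independently with probability $\kappa$.

A set *overfills* a cell if it contains more than $j$ of its positions. This is impossible under $P_\Pi$ and possible under $P_0$. Under $P_\Pi$, the variable $\ln(P_\Pi(X)/P_0(X))$ is therefore a sum of $d/b$ bounded i.i.d. terms, with total mean $Cd$ for a constant $C>0$.

Let $\mathcal T_\Pi$ consist of the *typical* sets, namely those with
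$$\big||X|-\kappa d\big|\le\Delta\qquad\text{and}\qquad e^{Cd-\Delta}\le \frac{P_\Pi(X)}{P_0(X)}\le e^{Cd+\Delta}.\tag{3.2}$$
Chebyshev's inequality gives $P_\Pi(\mathcal T_\Pi)=1-o(1)$. Also $P_0(\mathcal T_\Pi)\le e^{-Cd+\Delta}$. We use
$$K=\lceil e^{Cd-2\Delta}\rceil$$
keys. The next lemma is Shannon's random coding argument [16].

**Lemma 3.1.** *There are partitions $\Pi_1,\dots,\Pi_K$ with the following property. If $\sigma$ is uniform in $[K]$ and $X\sim P_{\Pi_\sigma}$, then w.h.p. $\sigma$ is the unique $a$ with $X\in\mathcal T_{\Pi_a}$.*

*Proof.* Choose the partitions independently and uniformly. If $|u-\kappa d|\le\Delta$, the standard binomial estimate gives
$$P_0(|X|=u)\ge\frac1{d+1}\exp\Big(-\frac{(u-\kappa d)^2}{\kappa(1-\kappa)d}\Big)=e^{-O(d^{1/3})}.$$
By symmetry, a fixed set of size $u$ is typical for a uniform partition with probability
$$P_0(\mathcal T_\Pi\mid |X|=u)\le e^{-Cd+\Delta+O(d^{1/3})}.$$
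The other $K-1$ partitions are independent of $X$. So $X$ is typical for one of them with probability at most $e^{-\Delta+O(d^{1/3})}=o(1)$. Some choice of partitions does at least as well as the average. ∎

Fix these partitions. The following lemma measures the room that hedging takes up. Put $w=(\kappa/2)^b$.

**Lemma 3.2.** *Let $\eta>0$ and $\mathcal X\subseteq\mathcal T_\Pi$. Suppose each $X\in\mathcal X$ is assigned a superset $R_X\subseteq[d]$ that overfills at least $\eta d$ cells of $\Pi$. Let*
$$\mathcal X^+=\{X':X\subseteq X'\subseteq R_X\text{ for some }X\in\mathcal X\}.$$
*Then*
$$P_\Pi(\mathcal X)\le K e^{3\Delta}(1+w)^{-\eta d}P_0(\mathcal X^+).$$

*Proof.* Take $X\in\mathcal X$ and any collection $\mathcal C$ of cells overfilled by $R_X$. Form $X'\in\mathcal X^+$ by adding to $X$ all positions of $R_X$ in these cells. Each added position multiplies the $P_0$-probability by $\kappa/(1-\kappa)\ge\kappa$. Hence
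$$P_0(X')\ge\kappa^{b|\mathcal C|}P_0(X).$$

Since $P_\Pi(X)>0$, the set $X$ overfills no cell. So $\mathcal C$ is exactly the collection of cells that $X'$ overfills, and $X$ agrees with $X'$ outside them. Thus each $X'$ arises from at most $2^{b|\mathcal C|}$ pairs $(X,\mathcal C)$, all with the same $\mathcal C$. It follows that
$$P_0(\mathcal X^+)\ge\sum_{X\in\mathcal X}P_0(X)\sum_{\mathcal C}w^{|\mathcal C|}\ge(1+w)^{\eta d}P_0(\mathcal X).$$
Finally, (3.2) gives $P_\Pi(\mathcal X)\le Ke^{3\Delta}P_0(\mathcal X)$. ∎

**3.2 The Network** Choose a prime $\Lambda\in[d,2d]$, and regard $[d]$ as a subset of the field $\mathbb F_\Lambda$. Put
$$k=\lceil\kappa d-\Delta\rceil,\qquad r=\Big\lceil\frac{m\ln K}{\ln\Lambda}\Big\rceil=O(d/\ln d).$$
Fix an injection $\tau\mapsto g_\tau$ from $[K]^{m-1}$ to the polynomials of degree less than $r$ over $\mathbb F_\Lambda$.

The nodes that can fail are the triples $(i,x,y)\in[m+m']\times[d]\times\mathbb F_\Lambda$. We call $i$ the *block*, $x$ the *position* and $y$ the *label*. A seed consists of the following independent random choices.

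- For each *coded block* $i\le m$, choose a uniform key $\sigma_i\in[K]$. Choose a set $S_i$ with $j$ uniform positions from each cell of $\Pi_{\sigma_i}$. Choose a uniform polynomial $h_i$ of degree less than $k$. With $\sigma_{-i}$ denoting the other $m-1$ keys, put
$$f_i(x)=h_i(x)+x^k g_{\sigma_{-i}}(x).\tag{3.3}$$
- For each *noise block* $i>m$, put $S_i=[\rho d]$, and choose the values $f_i(x)$ independently and uniformly.

The seed causes exactly the failures
$$I=\{(i,x,f_i(x)):i\le m+m',\ x\in S_i\}.$$
We add one node to $V$ for each seed. All seeds are equally likely, $F$ takes values in $\{0,1\}$, $|I|=\Theta(d)$, and $\log|V|=\Theta(d\log d)$.

Formula (3.3) is a ramp secret sharing scheme [15, 3]. The labels of about $k$ probes say little about the other keys, whereas $k+r$ labels determine them.

For $i\le m$, let $X_i$ be the set of probed positions in block $i$. Given $\sigma_i$, it has law $P_{\Pi_{\sigma_i}}$. Define the *tracks*
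$$T_i=\{(i,x,f_i(x)):x\in[d]\},\qquad T=T_1\cup\dots\cup T_m.$$

---

**Algorithm 1** Decode

**Input:** Probes $Q$
**Output:** Estimate $\hat I$

1. For each $i\le m$, find the unique $\sigma_i$ with $X_i\in\mathcal T_{\Pi_{\sigma_i}}$. If some block has no unique key, return $Q$.
2. For each $i\le m$, subtract $x^kg_{\sigma_{-i}}(x)$ from the labels of $k$ probes in block $i$, and interpolate $h_i$.
3. Return the resulting tracks together with $Q$.

---

Typical sets have at least $k$ elements. So by Lemma 3.1, Decode returns $T\cup Q$ w.h.p.

**3.3 The Lower Bound** We first show that a two-part rule cannot hedge in one block while locating another.

**Lemma 3.3.** *Fix $B,\eta>0$ and distinct $i,l\le m$. For every two-part rule, the following hold together with probability at most $e^{-\Omega(d)}$:*

1. *$X_t\in\mathcal T_{\Pi_{\sigma_t}}$ for all $t\le m$;*
2. *$|\hat I|\le Bd$ and $|\hat U\cap T_l|\ge r$;*
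3. *the positions of $\hat I\cap T_i$ overfill at least $\eta d$ cells of $\Pi_{\sigma_i}$.*

*Proof.* There are $O(d)$ possible values of $|Q|$. By a union bound, it suffices to prove the claim with $\hat I$ replaced by $A_q(Q)$ for one fixed $q$. We do not condition on $|Q|=q$.

Condition on $\sigma_{-i}$, on $h_i$, on the sets $X_t$ for $t\ne i$, and on the probes in the noise blocks. This fixes $f_i$. It leaves the joint law of $(\sigma_i,X_i)$ and $(h_t)_{t\ne i}$ unchanged. By condition 1, we may assume $k\le|X_t|\le k+2\Delta$ for $t\ne i$.

Let $Y$ list the labels of the probes in the coded blocks other than $i$. It ranges over at most $\Lambda^{(m-1)(k+2\Delta)}$ values. Given the keys, $k$ labels in block $t$ determine $h_t$. Hence
$$\Pr(Y=y\mid\sigma_i,X_i)\le\Lambda^{-(m-1)k}.\tag{3.4}$$
The probe set is a function $Q(X,y)$ of the values $X_i=X$ and $Y=y$. This function does not involve $\sigma_i$, and it is defined for every $X\subseteq[d]$.

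Fix $y$, and with it the probes in block $l$. Say that a set $W$ of at most $Bd$ nodes *points to* a key $a$ if some possible value of $f_l$ with $\sigma_i=a$ passes through all these probes and through $r$ further nodes of $W$ in block $l$. The probes and the $r$ further nodes determine this polynomial, since its degree is less than $k+r$. By (3.3), the polynomial determines $a$. So any $W$ points to at most
$$N=\binom{\lfloor Bd\rfloor}{r}=e^{o(d)}$$
keys.

For $X\subseteq[d]$, put
$$W_X=A_q(Q(X,y)),\qquad R_X=\{x:(i,x,f_i(x))\in W_X\}\supseteq X.$$
Let $\mathcal X_{y,a}$ consist of those $X\in\mathcal T_{\Pi_a}$ for which $W_X$ points to $a$ and $R_X$ overfills at least $\eta d$ cells of $\Pi_a$. Conditions 1–3 imply $X_i\in\mathcal X_{Y,\sigma_i}$.

If $X\subseteq X'\subseteq R_X$, then $Q(X,y)\subseteq Q(X',y)\subseteq W_X$. Lemma 2.1 gives $W_{X'}=W_X$. Thus $W_{X'}$ points to $a$ whenever $X'\in\mathcal X_{y,a}^+$. Each $X'$ therefore lies in at most $N$ of these families, so
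$$\sum_{a=1}^K P_0(\mathcal X^+_{y,a})\le N.\tag{3.5}$$
By (3.4), Lemma 3.2 and (3.5), the probability in question is at most
$$\sum_y\Lambda^{-(m-1)k}\,\frac1K\sum_{a=1}^K P_{\Pi_a}(\mathcal X_{y,a})\le\Lambda^{2m\Delta}e^{3\Delta}N(1+w)^{-\eta d}=e^{-\Omega(d)}.\qquad∎$$

**Theorem 3.1.** *Let $\gamma,\pi,\varepsilon\in(0,1)$ and $\theta\in(0,1]$. The parameters $j,b,m,m'$ can be chosen so that the following hold as $d\to\infty$.*

*(a) W.h.p., Decode has precision at least $\pi-\varepsilon$ and recall at least $\theta-\varepsilon$.*

*(b) For every two-part rule, w.h.p. either $|\hat U|\ge|U|/\varepsilon$, in which case its precision is at most $\varepsilon$, or*
$$H\le\pi\min\{|\hat U|,\ \theta|U|\}+\varepsilon|U|.\tag{3.6}$$

*Proof.* Choose a rational $\rho\in(0,1)$, and then $m\ge1/(\rho-\kappa)$ and $m'$, so that
$$\pi_0:=\frac{\rho-\kappa}{1-\kappa}\in(\pi-\varepsilon,\pi],\qquad\theta_0:=\frac m{m+m'}\in(\theta-\varepsilon,\theta].$$
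Take $m'=0$ if $\theta=1$. Choose $b$ so that $j=\rho b$ is an integer and $\sqrt b\ge3/(\varepsilon(\rho-\kappa))$. Put $\eta=b^{-3/2}$ and $B=2(m+m')/\varepsilon$.

W.h.p. every block has $\kappa d+o(d)$ probes. Then
$$|U|=(m+m')(\rho-\kappa)d+o(d),$$
$$|U\cap T|=m(\rho-\kappa)d+o(d),\qquad |T\setminus Q|=m(1-\kappa)d+o(d).$$
So Decode has precision $\pi_0+o(1)$ and recall $\theta_0+o(1)$. This proves (a).

For (b), note that $|I|\le(m+m')d$, so $|\hat I|>Bd$ implies $|\hat U|\ge|U|/\varepsilon$. It remains to bound $H$ on the event $|\hat I|\le Bd$.

*Predictions on the tracks.* We claim that w.h.p., on this event,
$$|\hat U\cap T|\le m(\rho-\kappa)d+\frac{md}{\sqrt b}+o(d)=\theta_0|U|+\frac{md}{\sqrt b}+o(d).\tag{3.7}$$
If at most one block has $|\hat U\cap T_l|\ge r$, then $|\hat U\cap T|\le d+mr$, and (3.7) follows from the choice of $m$. Otherwise, for every $i\le m$ there is such a block $l\ne i$. By Lemma 3.3, applied to all pairs, each coded block then has fewer than $\eta d$ overfilled cells, outside an event of probability $o(1)$. Hence $|\hat I\cap T_i|\le\rho d+b\eta d$. Subtracting the probes and summing gives (3.7).

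*Hits on the tracks.* Condition on $Q$ and on all $\sigma_i$ and $h_i$. This fixes $\hat U$, the tracks and their cells. In a cell with $c$ probes, the unreported failures form a uniform $(j-c)$-subset of the $b-c$ unprobed track nodes. Different cells are independent. Moreover,
$$\frac{j-c}{b-c}=\pi_0+\frac{(1-\pi_0)(\gamma j-c)}{b-c}.$$
So if $\hat U$ contains $u\le b-c$ of these nodes, their expected number of hits is at most $\pi_0u+|c-\gamma j|$.

Before conditioning, the $md/b$ counts $c$ are independent $\mathrm{Bin}(j,\gamma)$ variables, with $\mathbb E|c-\gamma j|\le\sqrt b/2$. Hence w.h.p. $\sum|c-\gamma j|\le md/\sqrt b$. The total number of hits on $T$ has conditional variance $O(d)$. By Chebyshev's inequality, w.h.p.
$$|U\cap\hat U\cap T|\le\pi_0|\hat U\cap T|+\frac{md}{\sqrt b}+\Delta.\tag{3.8}$$

*Other hits.* All other failures lie in noise blocks. Given $Q$, an unprobed node in a noise block fails with probability at most $1/\Lambda$. When $|\hat I|\le Bd$, the expected number of such hits is at most $B$. By Markov's inequality, w.h.p. there are at most $\Delta$.

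Together with (3.7) and (3.8), this gives
$$H\le\pi_0\min\{|\hat U|,\theta_0|U|\}+\frac{2md}{\sqrt b}+o(d).$$
By the choice of $b$, the last two terms total at most $\varepsilon|U|$ for large $d$. ∎

*Remark.* The bound is uniform over rules, so it also holds for randomly chosen rules. If one requires $F(s\mid s)=1$, the theorem holds conditionally on the event that the seed node is not probed, which has probability $1-\gamma$. On that event $Q$ has the same law as above, and $U$ gains one node.

**3.4 A Matching Code** The upper bound combines two standard devices: sampling by perturbed minimization [14, 13], and the comparison of a posterior sample with the optimal estimator [4].

**Theorem 3.2.** *On every instance,*
$$\mathrm{GM}^{\rm MDL}\ge(\mathrm{GM}^*)^2,\qquad \mathrm{F1}^{\rm MDL}\ge(\mathrm{F1}^*)^2,\qquad \mathrm{Ham}^{\rm MDL}\le2\,\mathrm{Ham}^*.$$

*Proof.* Take as models the sets $J$ with $\mu(J)>0$. Draw independent unit exponential variables $\xi_J$, and put $Z=\sum_J\mu(J)/\xi_J$. Let
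$$c_J(q,\emptyset)=\log\frac{Z\xi_J}{\mu(J)}-q\log\gamma-(|J|-q)\log(1-\gamma),$$
and let $c_J(q,E)=\infty$ for $E\ne\emptyset$. This rule selects the $J\supseteq Q$ minimizing $\xi_J/(\mu(J)\Pr(Q\mid I=J))$. The minimum of independent exponentials falls at each index with probability proportional to its rate. So given $Q$, the set $\hat U$ is an independent copy of $U$.

Both GM and F1 have the form $\langle\Phi(U),\Phi(\hat U)\rangle$ for unit vectors $\Phi(A)$. For GM, take $\Phi(A)=\mathbf 1_A/\sqrt{|A|}$. For F1, take the function $(v,t)\mapsto\sqrt2\,\mathbf 1_A(v)e^{-t|A|}$ in $L^2(V\times[0,\infty))$. In both cases let $\Phi(\emptyset)$ be an extra orthogonal unit vector.

Put $z(Q)=\mathbb E[\Phi(U)\mid Q]$. Every estimator has expected score at most $\mathbb E\|z(Q)\|$. The random rule has expected score
$$\mathbb E\|z(Q)\|^2\ge(\mathbb E\|z(Q)\|)^2.$$
For Hamming error, apply the triangle inequality through the output of the optimal estimator. For each of the three measures, some choice of $(\xi_J)$ is at least as good as the average. ∎

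**Corollary 3.1.** *For all $\gamma,\phi\in(0,1)$ and $\delta>0$, each of the following holds on some instance.*

*(i) $\mathrm{GM}^*\ge\phi$ and $\mathrm{GM}^{\rm MDL}\le\phi^2+\delta$.*

*(ii) $\mathrm{F1}^*\ge\phi$ and $\mathrm{F1}^{\rm MDL}\le\min\Big\{\dfrac{\phi}{2-\phi},\dfrac{2\phi^2}{1+\phi}\Big\}+\delta$.*

*(iii) $\mathrm{Ham}^*>0$ and $\mathrm{Ham}^{\rm MDL}\ge(2-\delta)\,\mathrm{Ham}^*$.*

*Proof.* We apply Theorem 3.1 with $\varepsilon$ small and then $d$ large. Write $t=|\hat U|/|U|$, and let $\phi'$ be slightly larger than $\phi$. The bounds below hold w.h.p.

(i) Take $\pi=\phi'^2$ and $\theta=1$, so that Decode has expected GM at least $\phi$. If $t\le\varepsilon$ or $t\ge1/\varepsilon$, then $\mathrm{GM}\le\sqrt\varepsilon$. Otherwise (3.6) gives $\mathrm{GM}\le\pi+\sqrt\varepsilon$.

(ii) If $t\ge1/\varepsilon$, then $\mathrm{F1}\le2\varepsilon$. Otherwise
$$\mathrm{F1}\le\frac{2\pi\min\{t,\theta\}}{1+t}+2\varepsilon\le\frac{2\pi\theta}{1+\theta}+2\varepsilon.$$
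The score of Decode approaches $2\pi\theta/(\pi+\theta)$. Take $(\pi,\theta)=(\phi'/(2-\phi'),1)$ for the first bound, and $(\pi,\theta)=(\phi',\phi')$ for the second.

(iii) Take $\theta=1$, $\pi\ge1/2$ and $\varepsilon\le1/3$. If $t\ge1/\varepsilon$, the error is at least $2|U|$. Otherwise
$$\mathrm{Ham}/|U|\ge1+t-2\pi\min\{t,1\}-2\varepsilon\ge2(1-\pi)-2\varepsilon.$$
Here $|U|=m(\rho-\kappa)d+o(d)$. The error of Decode is always $O(d)$, and w.h.p. it equals
$$m(1-\rho)d=(1/\pi_0-1)\,m(\rho-\kappa)d.$$
As $d\to\infty$ and then $\varepsilon\to0$, the resulting lower bound on the ratio of expected errors tends to $2\pi$. Now let $\pi\to1$. Finally, $\mathrm{Ham}^*>0$, because $Q=\emptyset$ has positive probability and does not determine $I$. ∎

Parts (i) and (iii) match Theorem 3.2 exactly. Part (ii) matches it within a factor of two. For example, when an F1-score of $0.8$ is attainable, the score that two-part rules can guarantee lies between $0.64$ and $2/3$.

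## 4 Performance Evaluation

We now compare two specific rules with these limits.

**4.1 GraphMap** By Theorem 3.2, some code is almost perfect whenever some estimator is. The code (2.1) lacks this property, even when it is minimized exactly.

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $0<\varepsilon\le(1-\gamma)^2/2$. There is a sequence of instances on which, with probability at least $1-\varepsilon-o(1)$, both of the following hold.*

*(a) An interpolation estimator has recall 1 and precision at least $1-\varepsilon/(1-\gamma)-o(1)$.*

*(b) Every minimizer of (2.1), and the output of GraphMap, has precision and recall $o(1)$.*

*Proof.* Let $d$ be a large prime. In this proof put
$$\kappa=\gamma(1-\varepsilon),\qquad k=\lceil\kappa d-d^{2/3}\rceil,\qquad k'=\lfloor\kappa d+d^{2/3}\rfloor.$$
The nodes that can fail are the points of $\mathbb F_d^2$. There are two kinds of seed.

- Each polynomial of degree less than $k$ is an *ordinary* seed, with probability $(1-\varepsilon)d^{-k}$. Each point of its graph fails with probability $1-\varepsilon$.
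- Each monic polynomial of degree $k'$ is a *decoy*, with probability $\varepsilon d^{-k'}$. Its whole graph fails.

No other nodes fail. With probability $1-\varepsilon-o(1)$, the seed is an ordinary polynomial $f$, we have $k\le q\le k'$, and $|U|=(1-\varepsilon-\kappa)d+o(d)$. Assume this event.

Interpolation recovers $f$. Its graph has recall 1 and precision $1-\varepsilon/(1-\kappa)+o(1)$. This proves (a).

Minimizing (2.1) means maximizing $\mu(J)\,\omega(|J|)$, where $\omega(t)=\binom tq(1-\gamma)^{2t}$. A set $J\supseteq Q$ with $\mu(J)>0$ is either a subset of the graph of $f$ or the graph of a decoy. In both cases exactly one seed can produce it, so GraphMap assigns it the same value.

A subset of size $t$ of the graph of $f$ has value at most
$$d^{-k}(1-\varepsilon)^t\Big(\frac{\varepsilon}{(1-\gamma)^2}\Big)^{d-t}\omega(d)\le d^{-k}(1-\varepsilon)^d\,\omega(d).$$
Since $q\le k'$, some decoy passes through $Q$. Its value is $\varepsilon d^{-k'}\omega(d)$, which is larger because $d^{k'-k}=e^{o(d)}$. So a decoy is selected.

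A decoy agrees with $f$ in at most $k'$ points, and at least $k$ of these are probes. Hence $H\le2d^{2/3}$, while $|U|$ and $|\hat U|$ are $\Theta(d)$. ∎

**4.2 Large Outages** The following routine uniform convergence argument explains why our hard instances have small outages.

**Lemma 4.1.** *Fix $\gamma$. If $\sum_vF(v\mid s)\ge\lambda$ for every possible seed $s$, and $|V|\ge2$, then*
$$\mathrm{F1}^{\rm MDL}\ge\mathrm{F1}^*-O\big(\sqrt{\log|V|/\lambda}\big).$$

*Proof.* We may assume that $\lambda/\log|V|$ exceeds a large constant. For each $s$, sort $V$ by decreasing $F(\cdot\mid s)$, and take all prefixes $J$ as models.

Given $s$ and $Q$, the unprobed nodes fail independently, with probabilities increasing in $F$. For independent labels, expected F1 is maximized by a set of most probable labels [12]. So even an estimator that knows $s$ does best with a set of the form $J\setminus Q$.

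Put $\beta=(1-\gamma)/\gamma$ and
$$c_J(q,E)=-\frac{2\beta a}{|J|-a+\beta q},\qquad a=\min\{|J|,\max\{0,q-|E|\}\},$$
with cost 0 when $q=0$. This is monotone in $E$. On actual probes, $a=|J\cap Q|$.

By Chebyshev's inequality, $|I|\ge\lambda/2$ with probability at least $1-4/\lambda$. Given $I$, Hoeffding's inequality shows that with probability at least $1-1/|V|$, all $O(|V|^2)$ prefixes satisfy
$$\big|\beta|J\cap Q|-|J\cap U|\big|=\big||J\cap Q|/\gamma-|J\cap I|\big|=O\big(\sqrt{|I|\log|V|}\big).$$
The case $J=V$ compares $\beta q$ with $|U|$, and shows that $|U|=\Omega(|I|)$. Hence each $-c_J$ is within $O(\sqrt{\log|V|/\lambda})$ of the realized F1-score of $J\setminus Q$. The selected prefix is within twice this amount of the best one. ∎

## 5 Related Work

Adhikari et al. [1] bound the description length attained by GraphMap, and evaluate its accuracy experimentally. Our results concern accuracy, and they apply to exact minimizers. Improving the additive guarantee of [1] therefore cannot overcome them.

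The closest precedent is compression-based denoising. Donoho [5] showed that denoising by optimal compression yields posterior samples for binary and Gaussian noise. Weissman and Ordentlich [19] extended this to additive noise. Song, Özgür and Weissman [17] treat general discrete memoryless channels under rank and mixing conditions, and obtain at most twice the Bayes loss for metrics. These results describe codes that are asymptotically optimal for compression. They do not constrain a code designed for estimation, whereas Theorem 3.1 makes no assumption about compression.

The distinction matters. Gribonval [7] proved that under Gaussian noise the posterior mean always minimizes a penalized least squares objective, generally with a penalty different from the negative log-prior. Gribonval and Nikolova [8] characterize noise models for which this exact representation holds or fails. We know of no earlier tight bound on the loss of the best penalty for recovering a set from a sample of its elements.

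Waegeman et al. [18] showed that the mode of a distribution can have F1 regret close to 1. Theorem 4.1 exhibits this phenomenon for the cost (2.1) and probes drawn from the model. Grünwald and Langford [9] show that MDL can fail under misspecification; in our instances the model is correct and known.

Limits of regularization have also been studied in multiclass learning [2, 11, 10], where the question is learnability. In particular, Jafar, Asilis and Dughmi [11] use secret sharing to defeat local regularizers. The property in Lemma 2.1 corresponds to the locality axiom of violator spaces [6]. The new step here is to combine this property with a code at capacity, in Lemmas 3.2 and 3.3.

## 6 Conclusions

Redesigning the code of [1] can raise the worst-case geometric mean of precision and recall from nearly 0 to the square of the optimum. No two-part rule can guarantee more, and none can guarantee a Hamming ratio below 2. Passing these limits requires leaving the class, for example by predicting from posterior marginals.

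We have not determined the exact curve for the F1-score, which lies between Theorem 3.2 and Corollary 3.1(ii). We also do not give an efficient way to minimize the code of Theorem 3.2. Finally, it remains open how large the loss can be when failure probabilities decay with distance in the plane.
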